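# LP COMPUTABLE SPECTRAL RISK MEASURES AND ADDITION LAWS

Claude

*Autonomous unpublished manuscript*

**Abstract** A spectral risk measure is specified by a concave distortion of probabilities. It is coherent and consistent with second degree stochastic dominance, and strongly so if the distortion is strictly concave. For piecewise analytic distortions we determine which of these measures have exact linear programming models of size polynomial in the number $n$ of scenarios, whatever the scenario probabilities. Size means the number of inequalities, and real coefficients are allowed. Polynomial models exist if and only if every piece of the distortion obeys an addition law, that is, a multi-affine equation between its values at the vertices of a cube. Otherwise the worst-case size is $2^{n/2}$ up to polynomial factors. In particular, the extended Gini measure has polynomial models exactly when its parameter is an integer, the tail Gini measure has quadratic models, and the proportional hazard and Wang measures need exponential ones.

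**keywords:** decisions under risk, stochastic dominance, spectral risk measures, linear programming, extended formulations.

## 1. Introduction

We consider the problem of optimizing a risk-averse criterion when uncertainty is described by finitely many scenarios with given probabilities. Two properties of such a criterion are desirable. It should be consistent with second degree stochastic dominance (SSD), preferably in the strong sense which makes every optimal solution SSD efficient. It should also have a linear programming (LP) model of moderate size. General conditions for the first property are well understood, whereas the second has been established one measure at a time. Spectral measures show the gap clearly. Each of them is piecewise linear in the outcomes and can be evaluated by sorting. Yet for unequal probabilities small LP models are known only in special cases.

In this paper we give a necessary and sufficient condition for a spectral measure with a piecewise analytic distortion to have exact LP models of polynomial size, with real coefficients, for all probabilities. The condition is a functional equation resembling the classical addition theorems. It holds for rational combinations of polynomials, exponentials of polynomials and elliptic functions. It fails whenever a piece of the distortion has no meromorphic continuation to the complex plane. Within this class there is no intermediate growth: the worst-case size for $n$ scenarios is either polynomial or $2^{n/2}$ up to polynomial factors.

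## 2. Spectral measures and linear programming models

Let $X$ be a lottery, that is, a random variable with finitely many values, larger values being preferred. Write $\mu(X)$ for its mean and $F_{-1}(X,t)$ for its quantile function. A *distortion* is a continuous, concave, nondecreasing function $w$ on $[0,1]$ with $w(0)=0$ and $w(1)=1$. It defines the safety measure
$$\mu_w(X)=\int_0^1F_{-1}(X,t)\,dw(t)$$
and the dispersion type risk measure $\varrho_w=\mu-\mu_w$. These are the risk-averse criteria of the dual theory of choice [22], and the functions $-\mu_w$ are the spectral coherent risk measures [1, 10]. We call $w$ *piecewise analytic* if finitely many points divide $(0,1)$ into open intervals, the *pieces*, on which $w$ is real analytic. Analyticity at the end points is not assumed.

The quantile characterization of SSD [14] shows that $\mu_w$ is SSD consistent, and strongly SSD consistent if $w$ is strictly concave. More generally, Ogryczak and Opolska-Rutkowska [13] derived consistency from convexity, and strong consistency from strict convexity on identically distributed variables, under expectation boundedness conditions; see [7] for recent related results. They worked with lotteries having rational probabilities, and pointed to LP computable measures as the reason for this choice. We ask which consistent measures are in fact LP computable.

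Fix $n\ge2$ scenarios with positive probabilities $p_1,\dots,p_n$, and identify a lottery with its vector $x\in\mathbb R^n$ of outcomes. Put $[n]=\{1,\dots,n\}$ and $p(S)=\sum_{i\in S}p_i$, and similarly for other vectors. An *LP model* of $\mu_w$ is a system of linear equations and inequalities in $x$, a scalar $s$ and auxiliary variables which, for given $(x,s)$, is solvable exactly when $s\le\mu_w(x)$. Its coefficients are real numbers that may depend on $p$ and $w$. Its *size* is the number of inequalities. By elimination, a model of size $r$ needs only $O(n+r)$ variables and equations. Let $\ell_w(p)$ be the least size of a model, and let $\ell_w(n)=\max_p\ell_w(p)$.

*Table 1.* Known LP models

| Measure | $w(t)$ | Size |
|---|---|---|
| Conditional value-at-risk | $\min\{t/\beta,1\}$ | $O(n)$ [16] |
| Weighted CVaR, WOWA | $m$ linear pieces | $O(mn)$ [12, 15] |
| Gini's mean difference | $2t-t^2$ | $O(n^2)$ [24, 11] |
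| Exponential | $(1-e^{-\lambda t})/(1-e^{-\lambda})$ | $O(n^2)$ [2] |
| Fractional linear | $(1+\lambda)t/(1+\lambda t)$ | $O(n^2)$ [3] |
| Any, for equal probabilities | arbitrary | $O(n\log n)$ [6, 9] |

Table 1 lists the principal known models. The exponential and fractional linear ones were found, in other terms, in auction theory and in queueing theory. Rational probabilities can be reduced to equal ones by splitting scenarios, but the size then grows with the common denominator. Other measures are usually approximated, as is the tail Gini measure in [12].

On the negative side, Rothvoß proved that efficient optimization does not guarantee a small LP, by counting matroids [17] and later for matchings [18]. Fiorini, Rothvoß and Tiwary [4] obtained lower bounds from the transcendence degree of the data. That invariant is too coarse here, since it does not distinguish $\sqrt t$ from $2t-t^2$. We use instead the dimension argument of Shoup and Smolensky [19]. Our main task is to prove that the obstruction it detects is the only one.

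## 3. LP computability conditions

A *$k$-cube* is a family of real numbers $t_J=t_\emptyset+e(J)$, $J\subseteq[k]$, where $e\in\mathbb R^k$. The numbers $t_J$ are its vertices. A polynomial is *multi-affine* if it has degree at most one in each variable. We say that $w$ obeys an *addition law* on a piece $(a,b)$ if, for some $k\ge2$ and some nonzero real multi-affine polynomial $\Phi$ in $2^k$ variables,
$$\Phi\big(w(t_J):J\subseteq[k]\big)=0\quad\text{for all $k$-cubes with vertices in }(a,b).\tag{1}$$
For instance, the exponential function satisfies $e^{t_\emptyset}e^{t_{\{1,2\}}}-e^{t_{\{1\}}}e^{t_{\{2\}}}=0$.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They may depend on $w$ and on parameters fixed in terms of $w$, but not on $n$ or $p$. We begin with the necessity of (1).

**LEMMA 1** *Let $U_j,V_j$, $j\in[D]$, be polynomials of degree at most $m$ in $N$ variables. If $2^D>(mD+1)^N$, then there is a nonzero multi-affine $\Phi$, over the same field, such that $\Phi(U_1/V_1,\dots,U_D/V_D)=0$ wherever all $V_j\neq0$.*

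**Proof.** The $2^D$ products $\prod_{j\in L}U_j\prod_{j\notin L}V_j$, $L\subseteq[D]$, lie in a space of dimension at most $(mD+1)^N$. Divide a linear dependence between them by $\prod_jV_j$. □

**THEOREM 2** *Suppose that $w$ is analytic on $(a,b)$ and obeys no addition law there. For $n\ge4$,*
$$\ell_w(p)>\frac{2^{n/2}}{\sqrt{8n}}-n-2$$
*for all $p$ in an open dense subset, of full measure, of the set $\{p:\ p_1>a,\ 1-p_n<b\}$.*

**Proof.** We may assume that the bound is nonnegative. Let $r$ be its integer part and $m=n+1+r$. Consider a model with at most $r$ inequalities. Introduce slack variables $y\in\mathbb R^r_+$ and eliminate the other auxiliary variables. The model becomes a system of $m$ linear equations, possibly redundant, in $(x,s,y)\in\mathbb R^m$, together with $y\ge0$. It has $N=m(m+1)$ coefficients.

For $x=-\mathbf 1_S$ the largest feasible $s$ equals $-w(p(S))$, and it is attained at a basic solution. By Cramer's rule, $w(p(S))=U_S/V_S$. Here $U_S$ and $V_S$ are integer polynomials of degree at most $m$ in the $N$ coefficients, and $V_S$ does not vanish at the given coefficients. These polynomials depend only on $S$ and on a choice of rows and columns, so there are finitely many possibilities for them.

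Take the $D=2^{n-2}$ sets $S$ with $1\in S$ and $n\notin S$. We have $N<2^n/(8n)$ and $mD+1\le2^{2n}$, so Lemma 1 applies. Hence one of finitely many nonzero multi-affine polynomials, which do not depend on $p$, vanishes at the values $w(p(S))$.

The numbers $p(S)$ form an $(n-2)$-cube, and as $p$ varies these cubes fill an open set of cubes with vertices in $(a,b)$. Since (1) fails, each of the finitely many polynomials gives an analytic function of $p$ that is not identically zero. Their zero sets are relatively closed and have measure zero. □

The next lemma settles condition (1) for the standard distortions. Its second part adapts the continuation argument that is classical for addition theorems.

**LEMMA 3** *Let $w$ be real analytic and bounded on $(a,b)$.*

*(i) If $w$ is a rational function, with complex coefficients, of $t$, of finitely many exponentials of polynomials in $t$, and of finitely many elliptic functions of $t$, then it obeys an addition law.*

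*(ii) If $w$ obeys an addition law, then for some $k\ge2$*
$$B\cdot w(t_{[k]})=A\tag{2}$$
*on all $k$-cubes in $(a,b)$, where $A$ and $B$ are real polynomials in the values $w(t_J)$, $J\ne[k]$, and $B$ does not vanish on all such cubes. Moreover, $w|_{(a,b)}$ extends to a meromorphic function on $\mathbb C$ without poles in $[a,b]$.*

**Proof.** (i) For a polynomial $g$ we can write $g(t_J)=\sum_L g_L$, where $L$ runs over the subsets of $J$ with $|L|\le\deg g$, and $g_L$ depends on the cube but not on $J$. Thus $e^{g(t_J)}$ is a product of some of the $k^{O(1)}$ numbers $e^{g_L}$.

An elliptic function is rational in a Weierstrass function $\wp$ and its derivative. By their addition theorem, its values on a generic cube are rational functions of degree $2^{O(k)}$ in the values of $\wp,\wp'$ at $t_\emptyset,e_1,\dots,e_k$.

So Lemma 1 applies for large $k$, with $D=2^k$, $m=2^{O(k)}$ and $N=k^{O(1)}$. The resulting identity extends to all cubes by continuity. Its real or its imaginary part is an addition law.

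(ii) Choose $\Phi$ in (1) involving as few variables as possible. Reflections of the cube permute its vertices transitively, so we may assume that $w(t_{[k]})$ is involved. This gives (2). By minimality, $B$ does not vanish on all cubes.

Translate a point of $(a,b)$ to $0$, so that $w$ is holomorphic for $|t|<\rho_0$. Parametrize cubes by
$$t_J=t|J|/k-\eta([k]\setminus J),\qquad (t,\eta)\in\mathbb R\times\mathbb R^k.$$
Fix a small $\eta$, with $\sum|\eta_i|<\rho_0/(2k)$, for which $B$ is not identically zero in $t$. Suppose $w$ is meromorphic for $|t|<\rho$, where $\rho\ge\rho_0$. If $|t|<\rho(1+1/(2k))$, then $|t_J|<\rho$ for every $J\neq[k]$. Hence $A/B$ continues $w$ to this larger disc. Iteration gives the extension to $\mathbb C$, and boundedness excludes poles in $[a,b]$. □

We turn to upper bounds. An ordering $\pi$ of the scenarios divides $[0,1]$ into consecutive intervals $I_i=[t_i^-,t_i^+]$ of lengths $p_i$. For a function $Q$ on $[0,1]$ define the matrix
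$$M_Q(\pi,S)=\sum_{i\in S}\big(Q(t_i^+)-Q(t_i^-)\big)-Q(p(S))+Q(0).$$
It is linear in $Q$, and it is zero for affine $Q$. We write $\operatorname{rk}_+M$ for the least number of nonnegative rank-one matrices that sum to $M$. This number is subadditive under sums and under partitions of the columns.

Part (i) below is the factorization principle of Yannakakis [23]. The use of nearly constant matrices to absorb small signed errors, as in part (ii), is related to the work of Hrubeš [8].

**LEMMA 4** *(i) $\ell_w(p)\le\operatorname{rk}_+M_{-w}+1$.*

*(ii) If a matrix $Z$ has rank at most $r$ and all its entries are within $1/(r+1)$ of $1$, then $\operatorname{rk}_+Z\le2r+3$.*

**Proof.** (i) Put $\gamma_i^\pi=w(t_i^+)-w(t_i^-)$. Write $x=(\max_i x_i)\mathbf 1-\sum_j\lambda_j\mathbf 1_{S_j}$ with nested sets $S_j$ and $\lambda_j\ge0$. Then
$$\gamma^\pi\cdot x-\mu_w(x)=\sum_j\lambda_jM_{-w}(\pi,S_j),$$
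and this vanishes if $\pi$ arranges $x$ increasingly. Given a nonnegative factorization $M_{-w}(\pi,S)=\sum_{e\ge1}u_e(\pi)v_e(S)$, consider the system
$$y\ge0,\qquad \gamma^\pi\cdot x-s=y_0+\sum_{e\ge1}u_e(\pi)y_e\quad\text{for all }\pi.$$
It implies $s\le\mu_w(x)$. Conversely, if $s\le\mu_w(x)$, it is solved by $y_0=\mu_w(x)-s$ and $y_e=\sum_j\lambda_jv_e(S_j)$.

(ii) Let $\varepsilon=1/(r+1)$, and subtract $1$ from every entry of $Z$. Among the columns of the resulting matrix choose a basis $W_1,W_2,\dots$ of maximal volume. It has at most $r+1$ elements. By Cramer's rule every column equals $\sum_j a_jW_j$ with $|a_j|\le1$. The corresponding column of $Z$ is
$$\Big(1-\varepsilon\sum_j|a_j|\Big)\mathbf 1+\sum_j a_j^+(\varepsilon\mathbf 1+W_j)+\sum_j a_j^-(\varepsilon\mathbf 1-W_j).$$
All coefficients and vectors here are nonnegative. □

The exponent in Theorem 2 cannot be improved.

**THEOREM 5** *For every distortion, $\ell_w(n)=O(n2^{n/2})$.*

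**Proof.** Given $\pi$ and $S$, let $\pi_l$ place first $S\setminus[l]$, then $[l]$ in the order $\pi$, and then the remaining scenarios. We have $\pi_n=\pi$ and $M_{-w}(\pi_0,S)=0$.

Exchanging two neighbors that are both in $S$, or both outside $S$, does not change $M_{-w}$. So we may pass from $\pi_{l-1}$ to $\pi_l$ by moving $l$ past some scenarios $j<l$. Such a step changes $M_{-w}$ only if exactly one of $j,l$ is in $S$ and this one comes later in $\pi$. The increase is then
$$w(u+p_j)+w(u+p_l)-w(u)-w(u+p_j+p_l)\ge0,$$
where $u=p(S\setminus[l])+p(\{i<l:\ i\text{ precedes }j\text{ in }\pi\})$.

The first of these two sets depends only on the column and has at most $2^{n-l}$ values. The second depends only on the row and has at most $2^l$ values. Therefore
$$\operatorname{rk}_+M_{-w}\le\sum_l2l\min\{2^l,2^{n-l}\}=O(n2^{n/2}).\qquad\square$$

Polynomial bounds rest on another expansion over pairs of scenarios. Let $Q$ be continuously differentiable on $[0,1]$, of class $C^2$ on $[a,b]$, and affine on $[0,a]$ and on $[b,1]$. For $t\in[a,b]$ and $P\in(a,b)$ put
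$$h_P(t)=\frac{\partial}{\partial t}\,\frac{Q(t)-Q(P)}{t-P}=\int_0^1(1-u)\,Q''(t+u(P-t))\,du,\tag{3}$$
and let $h_P=0$ outside $[a,b]$. Define
$$\nu_P(x,y)=\mathbf 1_{x<y}\big(h_P(x)+h_P(y)\big)+\mathbf 1_{x<a}\frac{P-a}{P}h_P(a)+\mathbf 1_{y>b}\frac{b-P}{1-P}h_P(b),$$
$$N^Q_{ji}(\pi,P)=\int_{I_j}\int_{I_i}\nu_P(x,y)\,dy\,dx .$$

**LEMMA 6** *If $P=p(S)\in(a,b)$, then $M_Q(\pi,S)=\sum_{j\notin S,\ i\in S}N^Q_{ji}(\pi,P)$.*

**Proof.** Let $\sigma$ be the indicator of $\bigcup_{i\in S}I_i$. Put $U(t)=\int_0^t(1-\sigma)$ and $V(t)=\int_t^1\sigma$, so that $U-V=t-P$. The sum in the lemma equals
$$(P-a)h_P(a)U(a)+(b-P)h_P(b)V(b)+\int_a^bh_P\big(\sigma U+(1-\sigma)V\big).$$
Let $g(t)=(Q(t)-Q(P))/(t-P)$. On $[a,b]$ we have $g'=h_P$ and $Q'=g+(t-P)h_P$. The first two terms are therefore $(g(a)-Q'(a))U(a)$ and $(Q'(b)-g(b))V(b)$.

The integrand is $g'V+\sigma(t-P)h_P$. By parts, the integral equals $g(b)V(b)-g(a)V(a)+\int_a^b\sigma Q'$. The total is
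$$Q(a)-Q(P)-Q'(a)U(a)+\int_a^1\sigma Q'=Q(0)-Q(P)+\int_0^1\sigma Q'.\qquad\square$$

We record a reduction that will be used twice. Suppose that $w$ is analytic on each closed piece. Then $-w$ is the sum of an affine function, of nonnegative multiples of hinges $(t-u)_+$ at the breakpoints, and of one convex function $Q$ for each nonaffine piece $[a,b]$. This $Q$ equals $-w$ on the piece and is extended by its tangents.

For the hinge at $u$ the matrix entry is
$$\sum_{j\notin S}|I_j\cap[0,u]|\quad\text{if }p(S)\ge u,\qquad\quad\sum_{i\in S}|I_i\cap[u,1]|\quad\text{if }p(S)\le u.$$
Its nonnegative rank is at most $2n$. Integrating against $Q''(u)\,du$ gives the same bound for the columns of $M_Q$ with $p(S)\notin(a,b)$. Thus it suffices to treat each $M_Q$ on the columns covered by Lemma 6.

**COROLLARY 7** *Suppose that on each of its finitely many closed pieces $w$ is either affine, or rational with $w''<0$. Then $\ell_w(n)=O(n^2)$. For $w(t)=1-(1-t)^\alpha$ with an integer $\alpha\ge2$, one has $\ell_w(n)=O(\alpha n^2)$.*

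**Proof.** The last two terms of $\nu_P$ contribute at most two nonnegative rank-one matrices to $N^Q_{ji}$. Consider the first term.

For rational $Q$ the functions $h_P$ span a finite-dimensional space, by (3), so this term gives a matrix of bounded rank. The function $h_P(t)$ is positive and continuous on $[a,b]^2$. Divide the range of $P$ into a bounded number of short intervals. On each of them, Lemma 4(ii) applies after scaling the nonzero rows.

For $Q=(1-t)^\alpha$ we have directly
$$h_P(t)=\sum_{j=0}^{\alpha-2}(j+1)(1-t)^j(1-P)^{\alpha-2-j}.\qquad\square$$

For general $Q$ the kernel (3) has infinite rank. We shall approximate $Q$ by rational functions and use the addition law to represent the error exactly, by small matrices of low rank. As $p$ is arbitrary, subset sums may come extremely close to points where the addition law degenerates. The next lemma, an application of Cramer's rule in the spirit of [5], controls this.

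**LEMMA 8** *Let $z\in\mathbb R$ and $H=(n+2)!$.*

*(i) The positive values of $|p(S)-z|$ are covered by $n+1$ intervals of the form $[u,Hu]$, $u>0$.*

*(ii) For every $\delta>0$ there are numbers $q_0,\dots,q_n$, with $|q_0-z|\le H\delta$ and $|q_i|\le H\min\{\delta,p_i\}$ for $i\ge1$, such that $q_0+q(S)=p(S)$ whenever $|p(S)-z|\le2\delta$.*

**Proof.** (i) List the sets by increasing $|p(S)-z|$. Mark $S$ if $(\mathbf 1_S,1)$ is not in the span of the preceding vectors. At most $n+1$ sets are marked. Every other vector is a combination of preceding marked ones, with coefficients bounded by $(n+1)!$. Its value therefore lies in $[u,Hu]$, where $u$ is the value of the last preceding marked set.

(ii) Let $L=\{i:p_i>\delta\}$, and put $q_i=p_i$ for $i\notin L$. The requirement becomes
$$(q_0-z)+q(S\cap L)=p(S\cap L)-z.$$
This is a consistent system with a $0/1$ matrix and right-hand sides bounded by $(n+2)\delta$. A basic solution is bounded by $H\delta$. □

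We now consider matrices indexed by pairs $(S,T)$ of subsets of $[n]$, multiplied entrywise. Given weights $q\in\mathbb R^n$, put
$$d_i(S,T)=q_i\big(\mathbf 1_T(i)-\mathbf 1_S(i)\big).$$
Let $\|\kappa\|_q$ be $\max|\kappa|$ plus the least $L$ such that $|\kappa(S,T\cup\{i\})-\kappa(S,T)|\le L|q_i|$ for all $S,T,i$. Both this norm and the rank are subadditive and submultiplicative. A *$q$-expansion of order $j$, rank $r$ and norm $\varepsilon$* of a matrix $X$ is an identity
$$X=\sum_{l\in[n]^j}d_{l_1}\cdots d_{l_j}\,\kappa_l,\qquad\operatorname{rank}\kappa_l\le r,\quad\|\kappa_l\|_q\le\varepsilon .$$
Multiplying by a sum of distinct $d_i$ raises the order by one and preserves $r$ and $\varepsilon$.

In the next two lemmas $f$ is real analytic near $[-1,2]$ and satisfies, for some $k\ge2$,
$$B\cdot f(t_{[k]})=A\tag{4}$$
on all $k$-cubes in $(-1,2)$. Here $A$ and $B$ are real polynomials in the vertices and in the values $f(t_J)$, $J\neq[k]$, and $B$ does not vanish on all cubes.

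Fix $N\ge1$ and let $D\ge N$. By Bernstein's approximation theorem and Cauchy's estimates, there is a polynomial $f^*$ of degree at most $D$ with
$$\|f-f^*\|_{C^{N+1}[-1,2]}\le C\theta,\qquad\theta=e^{-cD}.$$
For $x\in[-1,2]$, let $f_x$ be $f^*$ plus the Taylor polynomial of degree $N-1$ of $f-f^*$ at $x$. The remainder $R_x=f-f_x$ vanishes to order $N$ at $x$ and has $C^{N+1}$ norm at most $C\theta$. Constants may depend on $f$ and $N$, but not on $D$.

**LEMMA 9** *There is a monic polynomial $\psi$, independent of $N$ and $D$ and with all zeros in $[-1,2]$, that has the following property. If all subset sums of $q\in\mathbb R^n$ lie in $[-\frac12,\frac32]$, then for each $j\le N$ the matrix*
$$\psi(q(T))\,R_{q(S)}(q(T))$$
*has a $q$-expansion of order $j$, rank $(nD)^C$ and norm $n^C\theta$.*

**Proof.** *First step: denominators.* Describe a cube by $t=t_{[k]}$ and $e$. The cubes in $(-1,2)$ form an open convex set, on which $B$ is an analytic function $b(t,e)$. The Taylor coefficients of $b$ at $e=0$ are analytic in $t$ near $[-1,2]$, and not all of them are zero. Let $\psi$ have as its zeros their common zeros in $[-1,2]$, each with the least multiplicity occurring among the coefficients.

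By the identity theorem on the convex slices $t=\mathrm{const}$, the quotient $b/\psi(t)$ is analytic and vanishes identically on no slice. For $J\ne[k]$ the vertex $t_J$ is nonconstant on each slice. So the same two properties hold for
$$\hat b=\frac{b}{\psi(t)}\prod_{J\ne[k]}\psi(t_J).$$

Let $\mathcal Y\subset\mathbb R^k$ be the polytope of vectors whose subset sums all lie in $[-\frac12,\frac32]$. For $|z|\le\frac14$, $y\in\mathcal Y$ and $|\eta_i|<1/(4k^2)$, consider the cube
$$t_J=z_{J,\eta}+y(J),\qquad z_{J,\eta}=z|J|/k-\eta([k]\setminus J).$$
Here $|z_{J,\eta}|\le\frac14$, and the top vertex $t=z+y([k])$ does not depend on $\eta$. As $\eta$ varies, these cubes fill an open part of a slice. By compactness there is a finite set of vectors $\eta$ for which the corresponding values satisfy $\sum_\eta\hat b_\eta^{\,2}\ge c$ for all $(z,y)$.

*Second step: a recursion for remainders.* Fix $\eta$, $z$ and a second point $y^0\in\mathcal Y$, with vertices $t_J^0$. Put
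$$F_J=f(t_J),\qquad F_J^0=f(t_J^0),\qquad G_J=f_{t^0_J}(t_J),\qquad E_J=F_J-G_J.$$
Suppress the dependence of $A$ and $B$ on the vertices. Use (4), and replace the $F_J$ by the $G_J$ one at a time. This gives
$$B(F)E_{[k]}=\rho+\sum_{J\ne[k]}L_JE_J,\qquad\rho=A(G)-B(G)G_{[k]},\tag{5}$$
where the $L_J$ are fixed polynomials in $z,y,F,G$.

As a function of $y$, $\rho$ is a polynomial of degree at most $CD$. By (5) it vanishes to order $N$ at $y^0$ and has $C^{N+1}$ norm at most $C\theta$. Taylor's formula with integral remainder gives, for each $j\le N$,
$$\rho=\sum_{|\alpha|=j}(y-y^0)^\alpha\rho_\alpha,\tag{6}$$
where the $\rho_\alpha$ are polynomials in $y$ of degree at most $CD$ and $C^1$ norm at most $C\theta$.

Next, $G_J-F_J^0$ equals $y(J)-y^0(J)$ times a polynomial in $y$ of degree below $D$ and bounded $C^1$ norm. Hence
$$L_J=L_J^0+\sum_{i=1}^k(y_i-y_i^0)L_J^i,\tag{7}$$
where $L_J^0$ is obtained by substituting $F^0$ for $G$. All these coefficients have bounded $C^1$ norm in $y$. As kernels in $(y^0,y)$, the functions $\rho_\alpha$ and $L^i_J$ have rank at most $CD^k$. The rank of $L_J^0$ is bounded independently of $D$.

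Multiply (5) by $\hat b_\eta\prod_{J\ne[k]}\psi(t_J)\big/\sum_{\eta'}\hat b_{\eta'}^{\,2}$ and sum over $\eta$. We obtain
$$\psi(t)E_{[k]}=\sum_\eta\Big(u\rho+\sum_{J\ne[k]}u_JL_J\,\psi(t_J)E_J\Big).\tag{8}$$
All terms on the right depend on $\eta$. The factors $u$ and $u_J$ are functions of $(z,y)$ alone, with bounded $C^1$ norms.

*Third step: induction.* For a block $\mathcal B\subseteq[n]$ and $|z|\le\frac14$ define
$$X_{\mathcal B,z}(S,T)=\psi\big(z+q(T\cap\mathcal B)\big)\,R_{z+q(S\cap\mathcal B)}\big(z+q(T\cap\mathcal B)\big).$$
This matrix has rank at most $D+2$ and norm at most $C\theta$, which is an expansion of order $0$.

If $|\mathcal B|<k$, there are boundedly many sets $S\cap\mathcal B$. Factoring $(t-x)^j$ out of $R_x(t)$ then gives an expansion of any order $j\le N$, with rank $C$ and norm $C\theta$.

If $|\mathcal B|\ge k$, split $\mathcal B$ into $k$ parts $\mathcal B_i$ of nearly equal cardinality. Apply (8) with $y_i=q(T\cap\mathcal B_i)$ and $y_i^0=q(S\cap\mathcal B_i)$. Then $y_i-y_i^0=\sum_{l\in\mathcal B_i}d_l$. Each $\psi(t_J)E_J$ on the right is a matrix $X_{\mathcal B',z'}$ with $|z'|\le\frac14$ and $|\mathcal B'|\le(1-\frac1{2k})|\mathcal B|$. So the recursion has depth $O(\log n)$.

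Let $r_j(h)$ and $\varepsilon_j(h)$ bound the rank and norm of order $j$ expansions for blocks of recursion depth at most $h$. By (6)–(8) we may take
$$r_j(h)\le CD^k+Cr_j(h-1)+CD^kr_{j-1}(h-1),$$
$$\varepsilon_j(h)\le C\big(\theta+\varepsilon_j(h-1)+\varepsilon_{j-1}(h-1)\big).$$
Thus $r_j(h)\le C_1^{h+1}D^{k(j+1)}$ and $\varepsilon_j(h)\le C_1^{h+1}\theta$ for a constant $C_1$. □

The factor $\psi$ can be removed at a cost which does not depend on $p$.

**LEMMA 10** *Fix $K\ge2$ and let $N=(\deg\psi+1)K+2$. For every probability vector $p$, the matrix $R_{p(S)}(p(T))$ has a $p$-expansion of order $K$, rank $(nD)^C$ and norm $2^{n^C}\theta$.*

**Proof.** Write $P=p(S)$ and $\tau=p(T)$. If $\psi=1$, apply Lemma 9. Otherwise expand $1/\psi$ in partial fractions. Polynomials in $\tau$ are multipliers of rank one and bounded norm, so it suffices to expand
$$X=\frac{W}{(\tau-z)^m},\qquad W=\psi(\tau)R_P(\tau),$$
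for each zero $z$ of $\psi$, of multiplicity $m$.

We first claim that, for $0<\delta\le2$, on the pairs with $|P-z|,|\tau-z|\le2\delta$ the matrix $W$ agrees with a $p$-expansion of order $K$, rank $(nD)^C$ and norm
$$2^{n^C}\theta\,\delta^{N-K-1}.\tag{9}$$
For $\delta>1/(2(n+3)H)$ this follows from Lemma 9 with $q=p$.

For smaller $\delta$, assume that such pairs exist and take $q_0,\dots,q_n$ from Lemma 8(ii). Their subset sums lie in $[-\frac12,\frac32]$. Apply Lemma 9, with order $N$, to the sets $S\cup\{0\}$ and $T\cup\{0\}$. Terms containing the index $0$ vanish.

In each remaining term, rewrite the first $K$ factors $d_i$ with the weights $p$. This costs a factor at most $H^K$. The product of the other $N-K$ factors has bounded rank and $p$-norm at most $CH^{N-K}\delta^{N-K-1}$. Also $\|\kappa\|_p\le H\|\kappa\|_q$. Summing over the last $N-K$ indices proves (9).

From now on $\delta$ runs over powers of two. Let $\chi_\delta(\tau)$ equal $1$ for $|\tau-z|\le\delta$ and $0$ for $|\tau-z|\ge2\delta$, with linear interpolation between. Let $\delta_P$ be the least $\delta\ge|P-z|$. If $P=z$, put $\delta_P=0$ and $\chi_0=\mathbf 1_{\{z\}}$. Then
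$$X=\chi_{\delta_P}X+\sum_{\delta>\delta_P}(\chi_\delta-\chi_{\delta/2})X.\tag{10}$$
By Lemma 8(i), only $O(n^2\log n)$ values of $\delta$ contribute, over all pairs $(S,T)$, and all of them are at most $2$. Restricting the value of $\delta_P$ is a multiplication of rank one and norm one. So we may treat each scale separately.

In a term of the sum in (10), the multiplier $(\chi_\delta-\chi_{\delta/2})/(\tau-z)^m$ has rank one and norm at most $C\delta^{-m-1}$. Together with (9), this gives the required bound.

The first term of (10) is zero if $P=z$, since $R_z(z)=0$. Otherwise let $\delta=\delta_P$, and write
$$v=1-\Big(\frac{\tau-z}{P-z}\Big)^m=(\tau-P)v_1.$$
Both $v$ and $v_1$ are polynomials in $\tau$, with bounded rank and norm at most $C\delta^{-m}$. We have
$$\chi_\delta X=(\tau-P)^Kv_1^K\chi_\delta X+\chi_\delta\,\frac{1+v+\dots+v^{K-1}}{(P-z)^m}\,W.$$
Here $\tau-P=\sum_id_i$. The matrix $\chi_\delta X$ has rank at most $D+2$ and norm at most $C\theta\delta^{N-1}$, because $|\tau-P|\le3\delta$ on its support. So the first summand is an expansion of order $K$ and norm $C\theta\delta^{N-1-mK}$.

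By (9), the second summand has an expansion of order $K$ and norm $2^{n^C}\theta\delta^{N-K-2-mK}$. Both exponents of $\delta$ are nonnegative, and both ranks are at most $(nD)^C$. □

We can now prove sufficiency.

**THEOREM 11** *If a piecewise analytic distortion $w$ obeys an addition law on each piece, then $\ell_w(n)\le n^C$.*

**Proof.** By Lemma 3, $w$ is analytic on each closed piece. By the reduction following Lemma 6, it suffices to bound the nonnegative rank of $M_Q$ for one nonaffine piece $[a,b]$, on the columns with $P=p(S)\in(a,b)$.

*First step: estimates for the kernel.* Let $\varphi$ be the monic polynomial whose zeros are those of $Q''$ in $[a,b]$, with multiplicities, and let $m=\deg\varphi$. On $[a,b]$ we have $Q''\ge c|\varphi|$ and $|Q'''|\le C(|\varphi|+|\varphi'|)$.

Let $\mathcal I$ be the segment joining $t$ and $P$. By (3) and the equivalence of norms on polynomials of degree at most $m$,
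$$h_P(t)\ge c\max_{\mathcal I}|\varphi|\ge c|t-P|^m.\tag{11}$$
Let $\Delta$ be the distance from $P$ to the set consisting of $a$, $b$ and the zeros of $\varphi$. If $\Delta>0$, then $\max_{\mathcal I}|\varphi'|\le C\Delta^{-1}\max_{\mathcal I}|\varphi|$. When $|t-P|\ge\Delta/2$ this is Markov's inequality. Otherwise it follows from $|\varphi'/\varphi|\le2m/\Delta$ on $\mathcal I$.

Differentiating (3), we get $|\partial_Ph_P(t)|\le Ch_P(t)/\Delta$. The numbers $P-a$, $b-P$, $P$ and $1-P$ are all at least $\Delta$. Hence
$$|\partial_P\nu_P|\le C\nu_P/\Delta.\tag{12}$$

By (11), for $x<y$ we also have $\nu_P(x,y)\ge c\,\big|[x,y]\cap[a,b]\big|^{m+1}$. Suppose $j$ precedes $i$, and let $\lambda$ be the length of $[t_j^-,t_i^+]\cap[a,b]$. Integrate over the first $p_j\lambda/4$ of $I_j$ and the last $p_i\lambda/4$ of $I_i$. This gives
$$N^Q_{ji}(\pi,P)\ge c\,p_jp_i\lambda^{m+3}.\tag{13}$$

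*Second step: rational approximation.* Put $K=m+5$ and $\omega_0(t)=((t-a)(b-t))^K$. Let $\omega$ equal $\omega_0$ on $[a,b]$ and $0$ elsewhere.

Continue $Q|_{[a,b]}$ meromorphically. Subtract from $Q/\omega_0$ its principal parts at all its poles in $[-1,2]$, and call the result $f$. Then $f$ is real analytic near $[-1,2]$, and $Q=g+\omega_0f$ with $g$ rational and without poles in $[a,b]$. Substituting in (2) and clearing denominators shows that $f$ satisfies (4). Take $N$ and $R_x$ as in Lemma 10; the degree $D$ will be chosen at the end.

Return to $Q$ extended by its tangents, and write on $[0,1]$
$$Q=Q_P+\omega R_P.$$
The function $Q_P$ satisfies the assumptions of Lemma 6, and it equals $g+\omega_0f_P$ on $[a,b]$. Its kernel (3) is a polynomial in $t$ of degree at most $CD$, divided by a fixed polynomial. So the matrix $N_{ji}^{Q_P}(\pi,P)$ has rank at most $CD$.

Moreover, $|(\omega R_P)''(t)|\le C\theta|t-P|^m$ on $[a,b]$. By (3) and (11),
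$$|N^{Q_P}_{ji}-N^Q_{ji}|\le C\theta N^Q_{ji}.\tag{14}$$

*Third step: distributing the error over pairs.* Let $\varepsilon=2^{n^C}\theta$ be the norm in Lemma 10. That lemma gives
$$(\omega R_P)(p(T))=\sum_{l\in[n]^K}Y_l(T),\qquad Y_l(T)=\omega(p(T))\,d_{l_1}\cdots d_{l_K}\kappa_l(S,T).$$
Let $\nabla_uY_l$ be the increment of $Y_l$ when scenario $u$ is added to the set of its predecessors in $\pi$. Since $R_P(P)=0$, the entry $M_{\omega R_P}(\pi,S)$ is the sum over $l$ of
$$Y_l(\emptyset)+\sum_{u\in S}\nabla_uY_l\;=\;Y_l([n])-\sum_{u\notin S}\nabla_uY_l.\tag{15}$$
If some entry of $l$ lies outside $S$, use the left side, where $Y_l(\emptyset)=0$. Otherwise use the right side, where $Y_l([n])=0$. This writes $M_{\omega R_P}$ as a sum of $n^{K+1}$ matrices indexed by $(l,u)$, each of rank at most $(nD)^C$.

In a nonzero term, the entries of $l$ that precede $u$ lie outside $S$, and those that follow $u$ lie in $S$. Let $j$ and $i$ be the first and the last of $u,l_1,\dots,l_K$ in the order $\pi$. In both cases of (15) it follows that $j\notin S$ and $i\in S$. Assign the term to the pair $(j,i)$. For fixed $(l,u)$ this assignment depends only on the row $\pi$, so it does not increase ranks.

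To estimate the term, let $\mathcal J=[t_j^-,t_i^+]$. If $u$ occurs in $l$, one of the two values in the increment is zero. If it does not, the product of the $d$'s is unchanged, and the increment of $\omega\kappa_l$ supplies a factor $p_u$. In either case the bound contains the factors $p_j$ and $p_i$, and at least $K-2$ further probabilities, each at most $|\mathcal J|$. So the absolute value of the term is at most
$$\varepsilon\,p_jp_i\,|\mathcal J|^{K-2}\Big(\max_{\mathcal J}\omega+\max_{\mathcal J}|\omega'|\Big)\le C\varepsilon\,p_jp_i\lambda^{K-2}.$$
Indeed, either $\mathcal J\subseteq[a,b]$ and $|\mathcal J|=\lambda$, or both maxima are at most $C\lambda^{K-1}$. Since $K-2=m+3$, by (13) the term is at most $C\varepsilon N^Q_{ji}$ in absolute value.

Let $Z_{ji}$ be $N_{ji}^{Q_P}$ plus all the terms assigned to $(j,i)$. By Lemma 6 and (14),
$$M_Q(\pi,S)=\sum_{j\notin S,\ i\in S}Z_{ji}(\pi,S),$$
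where, on the columns with $j\notin S$ and $i\in S$,
$$\operatorname{rank}Z_{ji}\le r:=(nD)^C,\qquad|Z_{ji}-N^Q_{ji}|\le2^{n^C}\theta\,N^Q_{ji}.$$

*Fourth step: nonnegative factorization.* Put $\xi=1/(3r+3)$. Since $\theta=e^{-cD}$, we can choose $D$ polynomial in $n$ so that $2^{n^C}\theta\le\xi$. Then $r$ is polynomial in $n$.

By Lemma 8(i), apart from boundedly many values with $\Delta=0$, the subset sums $P$ lie in $O(n^2\log n)$ intervals on each of which $\Delta$ is monotone and varies by a factor at most two. Cut each of these into $O(1/\xi)$ equal cells, and make each exceptional value a cell of its own. By (12) we can arrange that, on each cell, $N^Q_{ji}(\pi,P)$ is within a factor $1\pm\xi$ of its value at a fixed point $P_0$ of the cell.

Restrict $Z_{ji}$ to the columns of one cell. Rows with $N^Q_{ji}(\pi,P_0)=0$ are zero. Divide every other row by $N^Q_{ji}(\pi,P_0)$. The entries are then within $3\xi=1/(r+1)$ of $1$, so Lemma 4(ii) bounds the nonnegative rank by $2r+3$. Sum over the polynomially many cells and pairs, and apply Lemma 4(i). □

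Theorems 2, 5 and 11 together give the following assertion.

**THEOREM 12** *Let $w$ be a piecewise analytic distortion. If $w$ obeys an addition law on every piece, then $\ell_w(n)\le n^C$ for all $n\ge2$, with $C$ depending only on $w$. Otherwise, for all sufficiently large $n$,*
$$c\,n^{-1/2}\,2^{n/2}\le\ell_w(n)\le C\,n\,2^{n/2}.$$
*If, in the second case, $w$ is analytic on all of $(0,1)$, then the lower bound holds for almost every probability vector.*

*Table 2.* Worst-case sizes of exact LP models ($\lambda>0$; $\mathcal N$ is the standard normal distribution function)

| Measure | $w(t)$ | $\ell_w(n)$ |
|---|---|---|
| Tail Gini [14] | $1-(1-t/\beta)_+^2$ | $O(n^2)$ |
| Extended Gini [25], integer $\alpha\ge2$ | $1-(1-t)^\alpha$ | $O(\alpha n^2)$ |
| Sine | $\sin(\pi t/2)$ | $n^{O(1)}$ |
| Hyperbolic tangent | $\tanh(\lambda t)/\tanh\lambda$ | $n^{O(1)}$ |
| Quadratic exponential | $(1-e^{-2t-t^2})/(1-e^{-3})$ | $n^{O(1)}$ |
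| Extended Gini, noninteger $\alpha>1$ | $1-(1-t)^\alpha$ | $2^{n/2+O(\log n)}$ |
| Proportional hazard [20], $0<\alpha<1$ | $t^\alpha$ | $2^{n/2+O(\log n)}$ |
| Wang transform [21] | $\mathcal N(\mathcal N^{-1}(t)+\lambda)$ | $2^{n/2+O(\log n)}$ |
| Logarithmic | $\log(1+\lambda t)/\log(1+\lambda)$ | $2^{n/2+O(\log n)}$ |

Table 2 applies these results to particular families. The first two rows follow from Corollary 7, and the next three from Lemma 3(i). The last four follow from Lemma 3(ii): the logarithm has no meromorphic continuation to $\mathbb C$, and the other three functions are not analytic at an end point of $[0,1]$.

Rational probabilities do not avoid the lower bound, because the set in Theorem 2 is open. For $w(t)=\sqrt t$ there is an explicit instance, namely $p_i=2^{i-1}/(2^n-1)$. Every fraction $j/(2^n-1)$ in $[0,1]$ is then a subset sum. Let $j$ run over the $D=\Omega(2^n/n)$ primes below $2^n-1$ that do not divide it. The multi-affine monomials in the numbers $\sqrt{j/(2^n-1)}$ are linearly independent over $\mathbb Q$, since their squares have distinct square-free parts. The argument of Theorem 2 gives $2^D\le(mD+1)^{m(m+1)}$ with $m=n+1+\ell_w(p)$. Hence $\ell_w(p)=\Omega(2^{n/2}/n)$.

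## 4. Concluding remarks

Strict concavity of the distortion makes a spectral criterion strongly SSD consistent, but it does not decide whether the criterion has a small LP model. For piecewise analytic distortions we have shown that this is decided by an addition law on each piece. Strongly consistent measures occur on both sides of the dichotomy, even within the extended Gini family.

The results concern exact models. They do not rule out small approximate ones, which piecewise linear approximation of the distortion provides. The polynomial bound of Theorem 11 is an existence statement over the reals, with an exponent depending on the distortion. We have not bounded the work needed to compute the coefficients. It remains open whether every piecewise analytic distortion with addition laws has models of quadratic size, as those of Corollary 7 do.

## References

[1] Acerbi, C. (2002), Spectral measures of risk: A coherent representation of subjective risk aversion. *J. Banking & Finance*, 26, 1505–1518.

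[2] Alaei, S., Fu, H., Haghpanah, N., Hartline, J., Malekian, A. (2012), Bayesian optimal auctions via multi- to single-agent reduction. *Proc. 13th ACM Conference on Electronic Commerce*.

[3] Bertsimas, D., Paschalidis, I.C., Tsitsiklis, J.N. (1994), Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance. *Ann. Appl. Probab.*, 4, 43–75.

[4] Fiorini, S., Rothvoß, T., Tiwary, H.R. (2012), Extended formulations for polygons. *Discrete Comput. Geom.*, 48, 658–668.

[5] Frank, A., Tardos, É. (1987), An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7, 49–65.

[6] Goemans, M.X. (2015), Smallest compact formulation for the permutahedron. *Math. Programming*, 153, 5–11.

[7] He, X., Liu, F., Wang, R. (2026), Diversification preferences and risk attitudes. arXiv:2601.04067.

[8] Hrubeš, P. (2020), On ε-sensitive monotone computations. *Comput. Complexity*, 29.

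[9] Kaibel, V., Pashkovich, K. (2011), Constructing extended formulations from reflection relations. *Proc. IPCO XV*, LNCS 6655, 287–300.

[10] Kusuoka, S. (2001), On law invariant coherent risk measures. *Adv. Math. Econ.*, 3, 83–95.

[11] Mansini, R., Ogryczak, W., Speranza, M.G. (2003), LP solvable models for portfolio optimization: A classification and computational comparison. *IMA J. Manag. Math.*, 14, 187–220.

[12] Mansini, R., Ogryczak, W., Speranza, M.G. (2007), Conditional value at risk and related linear programming models for portfolio optimization. *Ann. Oper. Res.*, 152, 227–256.

[13] Ogryczak, W., Opolska-Rutkowska, M. (2006), SSD consistent criteria and coherent risk measures. In: *System Modeling and Optimization*, IFIP vol. 199, Springer, Boston.

[14] Ogryczak, W., Ruszczyński, A. (2002), Dual stochastic dominance and related mean-risk models. *SIAM J. Optimization*, 13, 60–78.

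[15] Ogryczak, W., Śliwiński, T. (2009), On efficient WOWA optimization for decision support under risk. *Int. J. Approx. Reasoning*, 50, 915–928.

[16] Rockafellar, R.T., Uryasev, S. (2000), Optimization of conditional value-at-risk. *J. Risk*, 2, 21–41.

[17] Rothvoß, T. (2013), Some 0/1 polytopes need exponential size extended formulations. *Math. Programming*, 142, 255–268.

[18] Rothvoß, T. (2017), The matching polytope has exponential extension complexity. *J. ACM*, 64, article 41.

[19] Shoup, V., Smolensky, R. (1997), Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity*, 6, 301–311.

[20] Wang, S. (1996), Premium calculation by transforming the layer premium density. *ASTIN Bulletin*, 26, 71–92.

[21] Wang, S. (2000), A class of distortion operators for pricing financial and insurance risks. *J. Risk and Insurance*, 67, 15–36.

[22] Yaari, M.E. (1987), The dual theory of choice under risk. *Econometrica*, 55, 95–115.

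[23] Yannakakis, M. (1991), Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43, 441–466.

[24] Yitzhaki, S. (1982), Stochastic dominance, mean variance, and Gini's mean difference. *American Econ. Review*, 72, 178–185.

[25] Yitzhaki, S. (1983), On an extension of the Gini inequality index. *Int. Econ. Review*, 24, 617–628.
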